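# One Inequality for the Error and the Variance of Fixed Step Size FDSA and SPSA under Multiplicative Noise

Claude

*Autonomous unpublished manuscript*

*Abstract*— **Vakhitov (2014) stated finite-horizon and asymptotic bounds for finite difference and simultaneous perturbation stochastic approximation (FDSA and SPSA) with fixed step sizes and multiplicative noise. We give a short, self-contained proof of his mean squared error theorem for SPSA, with smaller constants. All errors in a measured difference quotient are collected in one scalar, and the rest of the step is averaged exactly. The resulting inequality contains a free vector. One choice of this vector bounds the error and another bounds the variance, for both algorithms, so a single calculation replaces four. The two FDSA theorems are false as printed, and the same inequality gives corrected versions.**

## I. Introduction

Stochastic approximation originates in the root-finding method of Robbins and Monro [1]. Kiefer and Wolfowitz [2] adapted it to minimization from noisy function values by means of finite differences. The simultaneous perturbation methods of Spall [3] and Granichin [4] use one random direction in place of all the coordinate directions. A version with fixed step sizes was analyzed in [5].

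Vakhitov [6] studied both methods when the noise multiplies the function value. He stated four theorems, on the mean squared error and the variance of each method. The proofs in [6] bound the drift and the second moment of the gradient estimate separately, splitting the estimate into four parts for the latter. For the variance, the work is repeated with the centered estimate. We know of no other proof of these bounds.

Our proof needs neither the second moment nor the variance of the gradient estimate. We write a measured difference quotient as the directional derivative plus a scalar error $\eta$. In the squared length of one step, the terms without $\eta$ are averaged exactly, and the terms linear in $\eta$ merge into one. It remains to apply the Cauchy–Schwarz inequality once and to bound $E\eta^2$. The variance then requires no new estimate, since it is at most the mean squared distance to any nonrandom point.

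The outcome for the theorems of [6] is as follows.

- Theorem 3 (error of SPSA), which we regard as the main result, is proved with its printed constants and with smaller ones.
- Theorem 4 (variance of SPSA) is proved with its printed constants. The error appearing in its constant $l$ is understood as a bound for the preceding errors.
- Theorems 1 and 2 (FDSA) are false as printed. We give a counterexample and prove corrected statements.

Several ingredients are known. Kozak et al. [7] describe coordinate and random directions by the two properties used in Section III. They also expand around the directional derivative, with a similar grouping of terms, for noiseless forward differences. Chen and Wild [8] bound the error relative to the directional derivative under multiplicative noise, with Gaussian directions and an adaptive trial step. Guillaume and Chhor [9] give recent fixed step bounds for finite sums under interpolation. These papers treat other algorithms or noise models. Inequalities (1) and (2) below are textbook facts [10], and the final scalar recursion is solved as in [5], [6].

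## II. Problem statement

Let $f:\mathbb R^q\to\mathbb R$ be differentiable, with minimum point $\theta_*$. A measurement at $x$ returns $wf(x)$ plus an additive noise. Measurements are made in pairs, and $v=v^+-v^-$ is the difference of the additive noises in a pair. The estimates $\hat\theta_n$ start at a nonrandom point $\hat\theta_0$. We write $E_n$ for expectation given the past, that is, the measurements and perturbations that produced $\hat\theta_n$.

**Assumption 1.** $\langle\nabla f(x)-\nabla f(y),x-y\rangle\ge\mu\|x-y\|^2$, with $\mu>0$.

**Assumption 2.** $\|\nabla f(x)-\nabla f(y)\|\le L\|x-y\|$.

**Assumption 3.** $|f(\theta_*)|\le f_*$.

**Assumption 4.** The perturbation $\Delta_n$ is uniform on $\{-1,1\}^q$ and independent of the past.

**Assumption 5.** In every pair, $E|v|\le\sigma_v^1$ and $Ev^2\le\sigma_v^2$. For SPSA, $E_n\{v\Delta_n\}=0$.

**Assumption 6.** The factors $w$ of a step have mean $1$ and variance at most $\sigma_w^2$. They are independent of each other and of the collection formed by the past, the current perturbation and the current additive noises.

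**Assumption 7.** $\|\hat\theta_n-\theta_*\|\le R$ for all $n$.

These are the assumptions of [6], with two differences in wording. First, we spell out the independence conditions that [6] uses when it discards mixed terms. The condition $E_n\{v\Delta_n\}=0$ holds for every nonrandom noise sequence, and Example 1 shows that it cannot be omitted. Second, [6] introduces $\sigma_w^2$ as a variance, but its Assumption 6 makes it a bound for $Ew^2$. Our Assumption 6 holds under either convention.

Assumptions 1 and 2 give $\mu\le L$ and, for $\gamma\ge0$,

$$0\le f(y)-f(x)-\langle\nabla f(x),y-x\rangle\le\tfrac L2\|y-x\|^2, \tag{1}$$

$$\|x-y-\gamma(\nabla f(x)-\nabla f(y))\|^2\le(1-2\gamma\mu+\gamma^2L^2)\|x-y\|^2. \tag{2}$$

For (1), integrate the gradient along the segment. For (2), expand the square.

## III. Algorithms

Fix $\alpha,\beta>0$. Both algorithms have the form

$$\hat\theta_{n+1}=\hat\theta_n-\alpha g_n,\qquad g_n=\sum_uY_u\,u,$$

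$$Y_u=\frac{w_u^+f(\hat\theta_n+\beta u)-w_u^-f(\hat\theta_n-\beta u)+v_u}{2\beta}.$$

In FDSA, $u$ runs over the standard basis, and we put $p=1$. In SPSA, the sum has the single term $u=\Delta_n$, and we put $p=q$.

We use two properties of the directions. They are $q/p$ orthogonal vectors with $\|u\|^2=p$. They also satisfy $E_n\sum_uuu^T=I$, so that

$$E\sum_u\langle a,u\rangle\langle a',u\rangle=E\langle a,a'\rangle \tag{3}$$

for bounded vectors $a,a'$ determined by the past.

For SPSA put $\nu=0$. For FDSA let $\nu\ge0$ satisfy $E(E_nv_u)^2\le\nu^2$ for all $n$ and $u$. This is no restriction, because $\nu^2=\sigma_v^2$ is always admissible. If the noise is conditionally centered, one may take $\nu=0$.

Write $\|X\|_E=(E\|X\|^2)^{1/2}$. The quantities to be bounded are

$$e_n=\|\hat\theta_n-\theta_*\|_E,\qquad s_n=\|\hat\theta_n-E\hat\theta_n\|_E.$$

They satisfy $s_n\le e_n\le R$.

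## IV. Convergence and Variance

**Theorem 1. Mean squared error of both methods.** Denote

$$t=\frac{pL\beta}4,\qquad F=f_*+\frac{pL\beta^2}2,\qquad b=\sqrt{\frac qp}\Big(t+\frac{\nu}{2\beta}\Big),$$

$$A=\frac{\sigma_w^2}{2\beta^2}\Big(qLF+\frac{qL^2R^2}4+pL^2\beta^2\Big),\qquad B=q\Big(t^2+\frac{t\sigma_v^1}\beta+\frac{\sigma_v^2+2\sigma_w^2F^2}{4\beta^2}\Big).$$

Let $k,h,l$ be any numbers with

$$k\ge1-2\alpha\mu+\alpha^2(A+pL^2),\qquad h\ge2\alpha b,\qquad l\ge\alpha^2B. \tag{4}$$

Under Assumptions 1–7, for every $\varepsilon>0$ such that $\lambda=k+\varepsilon/2<1$,

$$e_n^2\le\lambda^ne_0^2+\Big(\frac{h^2}{2\varepsilon}+l\Big)\frac{1-\lambda^n}{1-\lambda}, \tag{5}$$

$$\limsup_{n\to\infty}e_n\le\frac h{2(1-k)}\Big(1+\sqrt{1+4l(1-k)h^{-2}}\Big). \tag{6}$$

*Proof.* Fix $n$ and put

$$z=\hat\theta_n-\theta_*,\qquad G=\nabla f(\hat\theta_n),\qquad \eta_u=Y_u-\langle G,u\rangle.$$

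Let $a$ be a bounded vector determined by the past. By orthogonality of the directions,

$$\|a-\alpha g_n\|^2=\|a\|^2-2\alpha\sum_uY_u\langle a,u\rangle+\alpha^2p\sum_uY_u^2.$$

Substituting $Y_u=\langle G,u\rangle+\eta_u$ and using (3) gives the identity

$$
\begin{aligned}
E\|a-\alpha g_n\|^2={}&\|a-\alpha G\|_E^2+\alpha^2(p-1)\|G\|_E^2\\
&-2\alpha E\sum_u\eta_u\langle a-\alpha pG,u\rangle+\alpha^2p\,E\sum_u\eta_u^2.
\end{aligned} \tag{7}
$$

With $f_\pm=f(\hat\theta_n\pm\beta u)$ and $\rho_u=(f_+-f_-)/(2\beta)-\langle G,u\rangle$, we have

$$\eta_u=\rho_u+\frac{v_u}{2\beta}+\frac{(w_u^+-1)f_+-(w_u^--1)f_-}{2\beta}.$$

By (1), $2\beta\rho_u$ is a difference of two numbers in $[0,pL\beta^2/2]$, so $|\rho_u|\le t$. The last fraction has mean zero given the past, $u$ and $v_u$.

• *The term linear in $\eta$.* The last fraction contributes nothing. For SPSA, neither does $v_u$, by Assumption 5. For FDSA, $u$ is nonrandom, so $v_u$ may be replaced by $E_nv_u$. In both cases, what remains of $\eta_u$ has root mean square at most $t+\nu/(2\beta)$. The Cauchy–Schwarz inequality and (3) give

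$$\Big|E\sum_u\eta_u\langle a-\alpha pG,u\rangle\Big|\le b\,\|a-\alpha pG\|_E.$$

• *The term quadratic in $\eta$.* By the same zero mean property and the independence of $w_u^+$ and $w_u^-$,

$$E\eta_u^2\le t^2+\frac{t\sigma_v^1}\beta+\frac{\sigma_v^2+\sigma_w^2E(f_+^2+f_-^2)}{4\beta^2}.$$

Inequality (1) at $\theta_*$ gives

$$|f_\pm|\le f_*+\tfrac L2\|z\pm\beta u\|^2=F+\tfrac L2\|z\|^2\pm L\beta\langle z,u\rangle.$$

Square, add, and use $\|z\|\le R$:

$$\tfrac12(f_+^2+f_-^2)\le F^2+\big(LF+\tfrac14L^2R^2\big)\|z\|^2+L^2\beta^2\langle z,u\rangle^2.$$

Summing over the $q/p$ directions and using (3), we get $pE\sum_u\eta_u^2\le Ae_n^2+B$.

Since $\|G\|\le L\|z\|$, identity (7) now yields

$$\boxed{E\|a-\alpha g_n\|^2\le\|a-\alpha G\|_E^2+2\alpha b\|a-\alpha pG\|_E+\alpha^2\big((A+(p-1)L^2)e_n^2+B\big).} \tag{8}$$

Take $a=z$, so that the left side is $e_{n+1}^2$. Apply (2) to the points $\hat\theta_n,\theta_*$ with $\gamma=\alpha$ and with $\gamma=\alpha p$. In the second case the factor in (2) is at most $1$, because $k<1$ forces $\alpha pL^2<2\mu$. Hence

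$$e_{n+1}^2\le ke_n^2+he_n+l\le\lambda e_n^2+\frac{h^2}{2\varepsilon}+l. \tag{9}$$

Here $k\ge(1-\alpha\mu)^2\ge0$, and iteration gives (5). By the first inequality in (9), the finite number $e=\limsup e_n$ satisfies $(1-k)e^2\le he+l$. Solving for $e$ gives (6). QED

**Corollary 1. The SPSA error theorem, [6, Theorem 3].** Denote $\delta_j=E\|\Delta_n\|^j=q^{j/2}$ and

$$A'=\sigma_w^2\Big(\frac{\delta_2(L^2R^2+4f_*L)}{8\beta^2}+\frac{(2\delta_2+\delta_4)L^2}4\Big),$$

$$B'=\frac{\delta_2(2\sigma_w^2f_*^2+\sigma_v^2)}{4\beta^2}+\frac{\delta_4L(\sigma_w^2f_*+\sigma_v^1)}2+\frac{\delta_6\beta^2L^2(\sigma_w^2+2)}8,$$

$$k=1-2\alpha\mu+\alpha^2(A'+\delta_4L^2),\qquad h=\alpha^2\Big(\beta\delta_5L^2+\frac{\delta_3L\sigma_v^1}\beta\Big)+\alpha\beta\delta_2L,\qquad l=\alpha^2B'.$$

If $\varepsilon>0$ and $k+\varepsilon/2<1$, the SPSA estimates satisfy (5) and (6).

*Proof.* For $p=q$, substituting $t$ and $F$ gives

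$$A'=A,\qquad B'=B+\tfrac14q^2L\sigma_v^1+\tfrac3{16}q^3\beta^2L^2,\qquad 2\alpha b=\tfrac12\alpha\beta qL. \tag{10}$$

Thus (4) holds. QED

The symbols $\delta_j$ are not defined in [6]. The meaning above agrees with its Theorem 4, whose statement has $q^{3/2}$ where its proof has $\delta_3$. Theorem 1 improves Corollary 1 by replacing $q^2L^2$ with $qL^2$ in $k$, at least halving $h$, and lowering $l$.

For FDSA, the constants printed in [6, Theorem 1] are, in our notation with $p=1$,

$$k=1-2\alpha\mu+\alpha^2\big(A+L^2+\tfrac12q\sigma_w^2\big),\qquad h=\alpha^2\Big(q\beta L^2+\frac{\sqrt q\,\sigma_v^1L}\beta\Big)+\alpha\sqrt q\,L,$$

$$l=\alpha^2\big(B+\tfrac14(2q^{3/2}-q)L\sigma_v^1+\tfrac1{16}(4q^2-q)\beta^2L^2\big).$$

These $k$ and $l$ satisfy (4). That theorem therefore holds once the last term of $h$ is replaced by $\alpha\sqrt q\,(L\beta/2+\nu/\beta)$. It holds unchanged when $L\beta/2+\nu/\beta\le L$.

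**Theorem 2. Variance of both methods.** With $A,B,b$ as in Theorem 1, let $h\ge2\alpha b$ and denote

$$k=1-2\alpha\mu+\alpha^2L^2,\qquad l(e)=\alpha^2\big((A+(p-1)L^2)e^2+2(p-1)Lbe+B\big).$$

Under Assumptions 1–7, for every $\varepsilon>0$ such that $\lambda=k+\varepsilon/2<1$,

$$s_n^2\le\sum_{j=0}^{n-1}\lambda^{n-1-j}\Big(\frac{h^2}{2\varepsilon}+l(e_j)\Big).$$

Moreover, $\limsup s_n$ is at most the right side of (6) with $l=l(\limsup e_n)$.

*Proof.* Inequality (8) was derived without any restriction on $\alpha$. Apply it with $c=E\hat\theta_n$ and $a=\hat\theta_n-c+\alpha\nabla f(c)$. Then $a-\alpha g_n$ differs from $\hat\theta_{n+1}$ by a nonrandom vector, so the left side of (8) is at least $s_{n+1}^2$. By (2) and the triangle inequality,

$$\|a-\alpha G\|_E\le\sqrt k\,s_n,\qquad \|a-\alpha pG\|_E\le s_n+\alpha(p-1)Le_n.$$

Thus $s_{n+1}^2\le ks_n^2+hs_n+l(e_n)$. Since $s_0=0$ and $l(\cdot)$ is continuous and nondecreasing, both claims follow as they did from (9). QED

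For $p=1$, this replaces [6, Theorem 2]. For $p=q$, it gives the following.

**Corollary 2. The SPSA variance theorem, [6, Theorem 4].** Suppose $Ew^2\le\sigma_w^2$, as in Assumption 6 of [6]. Denote

$$k=1-2\alpha\mu+\alpha^2L^2,\qquad h=2\alpha^2q^{3/2}\beta L^2+\alpha\beta qL,\qquad l=\alpha^2\big((A'+(q-1)L^2)e^2+B'\big).$$

Let $\varepsilon>0$ and $\lambda=k+\varepsilon/2<1$. If $e\ge\max_{j<n}e_j$, the SPSA estimates satisfy

$$s_n^2\le\Big(\frac{h^2}{2\varepsilon}+l\Big)\frac{1-\lambda^n}{1-\lambda}.$$

If $e\ge\limsup e_n$, then $\limsup s_n$ is at most the right side of (6).

*Proof.* The variance of $w$ is at most $\sigma_w^2-1$, so Theorem 2 applies with this number in place of $\sigma_w^2$. The change lowers $A$ by at least $q^2L^2/4$ and does not increase $B$. Also,

$$2(q-1)Lbe=\tfrac12q(q-1)\beta L^2e\le\tfrac14q^2L^2e^2+\tfrac14(q-1)^2\beta^2L^2,$$

and $\frac14(q-1)^2\le\frac3{16}q^3$. By (10), the resulting $l(e)$ is at most $l$. QED

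In [6], the constant $l$ is written with $e_n$ in place of $e$, although it is summed as a constant and also appears in the limit bound. We do not claim the finite-horizon inequality with only the last error in $l$; see Example 2.

## V. Examples

The following examples are computed directly and need no simulation. The violations in the first two are strict, so they persist when the constants are enlarged slightly to meet the strict inequalities assumed in [6].

**Example 1. The printed FDSA bounds fail.** Take $q=1$, $f(x)=x^2/2$, $\mu=L=1$, $\beta=1/4$, $w\equiv1$, $\hat\theta_0=0$, $R=3$ and $0<\alpha<1$. In every pair let $v=\xi$, where $\xi$ is one symmetric random sign drawn at the start. Then

$$\hat\theta_n=-2\xi\big(1-(1-\alpha)^n\big),\qquad e_n=s_n\to2.$$

In Theorems 1 and 2 of [6], $1-k=2\alpha+O(\alpha^2)$ and $l=O(\alpha^2)$. Their values of $h$ are $\alpha+O(\alpha^2)$ and $\alpha/4$, respectively. As $\alpha\to0$, their asymptotic bounds tend to $1/2$ and $1/8$, so both fail for small $\alpha$. The first also fails for the nonrandom noise $v\equiv1$. Our bound (6), with $\nu=1$ and equality in (4), tends to $33/16$.

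SPSA with $v=\xi\Delta_n$ follows the same trajectory, while the bound of Corollary 1 tends to $1/8$. This is why Assumption 5 needs its last condition.

**Example 2. The variance depends on earlier errors.** Run SPSA on $f(x)=\|x\|^2/2$ without noise, with $\mu=L=1$, $q\ge2$, $0<\alpha<2/q$ and $e_0>0$. Read $\sigma_w^2$ as a variance, so that all noise constants vanish. Then $\hat\theta_{n+1}=(I-\alpha\Delta_n\Delta_n^T)\hat\theta_n$, the norm of the estimate never increases, and

$$s_1^2=\alpha^2(q-1)e_0^2,\qquad e_1^2=(1-2\alpha+q\alpha^2)e_0^2<e_0^2.$$

For $n=1$, fixed $\varepsilon$ and $e=e_1$, the finite-horizon expression in Corollary 2 tends to $\alpha^2(q-1)e_1^2<s_1^2$ as $\beta\to0$. Under this convention, the last error therefore cannot stand in for the earlier ones.

**Example 3. The test problem of [6].** Let $f(x)=\|x\|^2$, $q=R=10$ and $\sigma_w^2=9$, with no additive noise. For SPSA with $\alpha=0.00036$ and $\beta=1.5$, we get $A=3080$, $B=10687.5$ and $b=7.5$. The right side of (6) is about $11.31$ with the constants of Corollary 1, and about $5.46$ with equality in (4).

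With unbounded noise, as in this test problem, Assumption 7 can be enforced by projecting each estimate onto a closed convex set that contains $\theta_*$ and lies in the ball of radius $R$ around it. Theorems 1 and 2 keep their proofs, because the projection is nonexpansive, fixes $\theta_*$ and maps nonrandom points to nonrandom points.

## VI. Conclusions

Inequality (8) yields the error and variance bounds for both FDSA and SPSA. Measuring the new estimate from the minimum point gives the error bound. Measuring it from an exact gradient step taken at the previous mean gives the variance bound. This proves the SPSA error theorem of [6] with smaller constants, recovers its variance theorem in the form of Corollary 2, and corrects the two FDSA statements.
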